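\documentclass[3p,twocolumn]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assump}{Assumption}
\newtheorem{problem}{Problem}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}

\newcommand{\SO}{\mathrm{SO}(3)}
\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rr}{R_{\mathrm{ref}}}
\newcommand{\wref}{\omega_{\mathrm{ref}}}

\begin{document}

\begin{frontmatter}

\title{A Scaling Argument for Singularity-Free Guiding Vector Fields on $\mathrm{SO}(3)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short proof of the theorem of Bautista Villar and Garcia de Marina on their singularity-free guiding vector field (SF-GVF) on $\SO$. Turning the body about its error axis rescales the logarithmic error. This gives one scalar inequality, from which convergence, path invariance, and non-degeneracy all follow, with no formula for the error Jacobian and no information on its rank. The proof covers every admissible path, progression behavior, and gain $K\succ0$, and shows that the error decays at the rate $\lambda_{\min}(K)$ for as long as the trajectory exists. Existence for all time, which the original proof takes for granted, is treated separately. It can fail: the path parameter may blow up, and a non-scalar gain may drive the error angle to $\pi$, where the field is undefined. If the progression grows at most linearly in the path parameter, every trajectory extends to all positive times, crossing the angle $\pi$ finitely often, and never when the gain is scalar.
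\end{abstract}
\end{frontmatter}


\section{Introduction}
\label{sec: intro}

Attitude path following asks a rigid body to approach a curve in $\SO$ and move along it, with no schedule imposed. Bautista Villar and Garcia de Marina \cite{source} address this task with a singularity-free guiding vector field (SF-GVF), in which the path parameter is a state and its nominal rate $\nu$ is left to the designer. Their main result \cite[Theorem~1]{source} has three conclusions: the attitude error tends to zero, the lifted path is invariant, and the field vanishes only where both the error and $\nu$ do.

Their proof is organized around the error Jacobian $J_\phi$. It computes $J_\phi$ from the differential of the logarithm, shows that the Gram matrix $J_\phi J_\phi^\top$ is positive definite, and bounds the decay of a Lyapunov function $V$ by a state-dependent eigenvalue of $KJ_\phi J_\phi^\top K$. That eigenvalue must still be bounded below along the trajectory, a step left implicit there. Non-degeneracy takes a second argument, by orthogonality and again by the Gram matrix.

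The first contribution of this paper is a proof without these steps. We keep $V$ and differentiate it in just two directions. Moving with the reference leaves $V$ unchanged, and turning about the error axis multiplies $V$ by $(1+s)^2$. The Cauchy--Schwarz inequality then gives
\[
\dot V\le-2\lambda_{\min}(K)\,V,
\]
and all three conclusions are read off from this line. No hypothesis is added to those of \cite{source}, and the rate is explicit and optimal.

The second contribution concerns the lifetime of trajectories. The theorem of \cite{source} describes them for all $t\ge0$, and its proof presumes that they exist that long. Theorem~\ref{thm: gvf} below recovers it in full as a statement about such trajectories. If it is read as also asserting that every trajectory remains in the domain of the field forever, then it is false (Proposition~\ref{prop: obstructions}). When $\nu$ grows at most linearly in the path parameter, we prove existence for all time and for every gain, provided that trajectories may cross the error angle $\pi$ at finitely many instants (Proposition~\ref{prop: existence}). The proof of Theorem~\ref{thm: gvf} uses neither proposition.

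\subsection{Related works}

\textbf{Guiding vector fields.} The augmented-state construction is due to Yao et al.\ \cite{yao}. The function $V$ and the identity $\dot V=-\|\nabla V\|^2$ are standard in that literature, and we take them from \cite{source}. In Euclidean space the Gram matrix is bounded below by the identity, which gives a uniform rate; see \cite[Proposition~2]{vangool}. Linear growth of the progression is used in \cite{formations} to obtain global solutions for formations. The works \cite{bartelt,akhtar} treat path following on Lie groups and on $\SO$ with other feedback laws.

\textbf{Logarithmic feedback.} It is classical that a velocity parallel to the logarithmic error only rescales that error. This fact underlies the geodesic controller of Bullo and Murray \cite{bullo} and the scalar-gain tracking law of Prabhu, Saxena, and Sastry \cite{prabhu}. The SF-GVF generally does not move in that direction. We use it only as a test direction for the gradient.

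\textbf{Gradient inequalities.} A bound $\|\nabla V\|^2\ge2\lambda V$ is a Polyak--{\L}ojasiewicz inequality \cite{polyak}. Deriving one from a radial derivative by Cauchy--Schwarz is a familiar device in optimization; see \cite{karimi}. What we add is the observation that this device applies to the SF-GVF on its whole domain and replaces the analysis of $J_\phi$.

\subsection{Outline}
Section~\ref{sec: preliminaries} fixes the setting. Section~\ref{sec: sfgvf} contains the entire proof of the main theorem. Section~\ref{sec: existence} examines existence for all time, and Section~\ref{sec: conclusion} summarizes the results.


\section{Preliminaries and Problem Statement}
\label{sec: preliminaries}

Norms are Euclidean, and $[u;v]$ is the column obtained by stacking $u$ on $v$.

\subsection{The group $\SO$}

For $\tau\in\R^3$, let $\tau^\wedge$ be the matrix of $u\mapsto\tau\times u$. Then $R^\top\tau^\wedge R=(R^\top\tau)^\wedge$ for $R\in\SO$. The map $\tau\mapsto\exp(\tau^\wedge)$ sends the closed ball $\|\tau\|\le\pi$ onto $\SO$, and identifies exactly the pairs of opposite boundary points. On the open ball it is a diffeomorphism onto the rotations of angle less than $\pi$, with inverse $\log(\cdot)^\vee$.

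\subsection{Path and progression specification}

The state $\xi=(R,\gamma)\in\SO\times\R$ consists of the attitude and the path parameter. It obeys
\begin{equation}\label{eq: system}
\dot R=R\omega^\wedge,\qquad \dot\gamma=u_\gamma,
\end{equation}
with input $[\omega;u_\gamma]\in\R^4$. Given a reference curve $\Rr:\R\to\SO$, define $\wref$ by $\Rr'=\Rr\wref^\wedge$, and put
\[
R_e:=\Rr(\gamma)^\top R,\qquad a:=R_e^\top\wref(\gamma).
\]
The product rule gives
\begin{equation}\label{eq: Re}
\dot R_e=R_e\omega^\wedge-u_\gamma\wref^\wedge R_e=R_e(\omega-u_\gamma a)^\wedge.
\end{equation}
Let $\D$ be the open set of states at which $R_e$ has angle less than $\pi$. The \emph{attitude error} on $\D$ is $\phi:=\log(R_e)^\vee$, and the \emph{lifted path} is the set $\{\phi=0\}$. The hypotheses are those of \cite{source}.

\begin{assump}\label{assump: data}
The curve $\Rr$ is smooth, $\wref$ has no zeros, and the \emph{progression behavior} $\nu:\D\to\R$ is of class $C^1$.
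\end{assump}

\subsection{Problem statement}

\begin{problem}[\cite{source}]\label{prob: sfgvf}
Find a $C^1$ feedback $[\omega;u_\gamma]=\chi(\xi)$ on $\D$ with the following properties.
\begin{enumerate}
\item (Convergence) Trajectories starting in $\D$ satisfy $\|\phi(\xi(t))\|\to0$ as $t\to\infty$.
\item (Path invariance) Trajectories starting on the lifted path remain on it.
\item (Non-degeneracy) Every zero of $\chi$ has $\phi=0$ and $\nu=0$.
\end{enumerate}
\end{problem}

It costs nothing in the proof to allow slightly more than the usual solutions in $\D$.

\begin{defn}[Trajectory]
A \emph{trajectory} is a continuous curve $\xi:[0,T)\to\SO\times\R$, with $\xi_0:=\xi(0)\in\D$, that lies in $\D$ and solves the closed loop at all but finitely many instants. It is \emph{classical} if it never leaves $\D$, and \emph{complete} if $T=\infty$.
\end{defn}


\section{Analysis of the SF-GVF by scaling}
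\label{sec: sfgvf}

Let $K\in\R^{3\times3}$ be symmetric positive definite, and set
\[
\lambda:=\lambda_{\min}(K),\qquad V:=\tfrac12\phi^\top K\phi\ \ge\ \tfrac{\lambda}{2}\|\phi\|^2 .
\]
Both $V$ and $\|\phi\|$ are even in $\phi$, so they extend continuously to $\SO\times\R$.

The error Jacobian $J_\phi$ is the matrix such that $\dot\phi=J_\phi[\omega;u_\gamma]$ along \eqref{eq: system}. Thus $\nabla V:=J_\phi^\top K\phi$ is the gradient of $V$, in the sense that $\dot V=\nabla V^\top[\omega;u_\gamma]$ for every input. The SF-GVF of \cite{source} is
\begin{equation}\label{eq: gvf}
\chi=\nu\,[a;1]-\nabla V .
\end{equation}

\begin{lemma}[Decay inequality]\label{lem: decay}
At every point of $\D$,
\begin{equation}\label{eq: decay}
\nabla V^\top\chi=-\|\nabla V\|^2\le-2\lambda V .
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq: Re}, the input $[a;1]$ leaves $R_e$, and hence $V$, at rest. So $\nabla V^\top[a;1]=0$, which gives the equality.

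The input $[\phi;0]$ generates the motion $s\mapsto(R\exp(s\phi^\wedge),\gamma)$. It turns $R_e=\exp(\phi^\wedge)$ into $\exp((1+s)\phi^\wedge)$, and so $V$ into $(1+s)^2V$ for small $s$. Differentiating at $s=0$,
\[
2V=\nabla V^\top[\phi;0]\le\|\nabla V\|\sqrt{2V/\lambda}.
\]
Hence $\|\nabla V\|^2\ge2\lambda V$.
\end{proof}

\begin{theorem}\label{thm: gvf}
Under Assumption~\ref{assump: data}, and for every $K\succ0$, the field \eqref{eq: gvf} is $C^1$ on $\D$ and vanishes only where $\phi=0$ and $\nu=0$. Every trajectory satisfies, on its whole interval of definition,
\begin{equation}\label{eq: rate}
\|\phi(\xi(t))\|\le\sqrt{2V(\xi_0)/\lambda}\;e^{-\lambda t}.
\end{equation}
Thus \eqref{eq: gvf} solves Problem~\ref{prob: sfgvf}, the limit in Condition~1 being taken along any complete trajectory.
\end{theorem}
\begin{proof}
The field is $C^1$ because $\nu$ is $C^1$ and $a$, $V$ are smooth on $\D$. By \eqref{eq: decay}, the continuous function $e^{2\lambda t}V(\xi(t))$ is nonincreasing. This gives \eqref{eq: rate}, which contains Conditions~1 and~2. If $\chi=0$ at some point, then \eqref{eq: decay} forces $V=0$ and $\nabla V=0$ there. So $\phi=0$, and the last entry of \eqref{eq: gvf} reads $\nu=0$.
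\end{proof}


\section{Existence of complete trajectories}
\label{sec: existence}

The proof of the main theorem is finished. We now ask when complete trajectories exist, a question that \cite{source} does not address. Here we do use the standard differential of the logarithm \cite{sola}: if $\dot R_e=R_e\Omega^\wedge$, then $\dot\phi=J_r^{-1}(\phi)\Omega$, where, with $\theta=\|\phi\|$,
\[
J_r^{-1}(\phi)=I+\tfrac12\phi^\wedge+\frac{1-\frac\theta2\cot\frac\theta2}{\theta^2}(\phi^\wedge)^2 .
\]
This matrix is smooth for $\|\phi\|<2\pi$.

Use $(\phi,\gamma)$ as coordinates on $\D$, and put $g:=J_r^{-\top}(\phi)K\phi$. By \eqref{eq: Re}, $\nabla V=[g;-a^\top g]$, and the closed loop is
\begin{equation}\label{eq: loop}
\begin{aligned}
\dot\phi&=-J_r^{-1}(\phi)\bigl(g+(a^\top g)\,a\bigr),\\
\dot\gamma&=\nu+a^\top g ,
\end{aligned}
\end{equation}
with $a=\exp(-\phi^\wedge)\wref(\gamma)$. Every term except $\nu$ extends smoothly to $\|\phi\|<2\pi$. Since $J_r^{-1}(\phi)$ and its transpose fix $\phi$, the \emph{radial rate} $\rho:=\phi^\top\dot\phi$ is
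\[
\rho(\phi,\gamma)=-\phi^\top K\phi-(a^\top\phi)(a^\top g).
\]
For a unit vector $n$ we have $J_r^{-1}(\pi n)=nn^\top+\frac\pi2n^\wedge$, so
\begin{equation}\label{eq: rho}
\begin{aligned}
\rho(\pi n,\gamma)={}&-\pi^2(n^\top Kn)\bigl(1+(a^\top n)^2\bigr)\\
&+\tfrac{\pi^3}{2}(a^\top n)\,a^\top(n\times Kn).
\end{aligned}
\end{equation}

\subsection{Two obstructions}

\begin{prop}[Finite lifetime]\label{prop: obstructions}
Assumption~\ref{assump: data} does not guarantee complete classical trajectories.
\begin{enumerate}
\item[(a)] For $\nu=1+\gamma^2$, any path, and any gain, $\gamma$ blows up along some trajectory.
\item[(b)] For $\nu\equiv1$ and any $K\succ0$ that is not a multiple of $I$, there is a path with constant $\wref$ for which some classical trajectory reaches $\|\phi\|=\pi$ in finite time.
\end{enumerate}
\end{prop}
\begin{proof}
For (a), take $\phi\equiv0$ and $\gamma=\tan t$.

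For (b), choose a unit vector $n$ with $m:=n\times Kn\neq0$, and let $\Rr(\gamma)=\exp(\gamma(n-sm)^\wedge)$ with $s>0$. At $(\phi,\gamma)=(\pi n,0)$ we have $a=n+sm$, because $m\perp n$. By \eqref{eq: rho},
\[
\rho=-2\pi^2n^\top Kn+\tfrac{\pi^3}{2}s\|m\|^2,
\]
which is positive for large $s$. System \eqref{eq: loop} is smooth near this point, so the solution through it has $\|\phi\|<\pi$ at all slightly earlier times. Start at one of those times.
\end{proof}

\subsection{Continuation across the angle $\pi$}

The points $(\pm\pi n,\gamma)$ represent the same state, and so have the same $a$. The last term of \eqref{eq: rho} is odd in $n$. Therefore
\begin{equation}\label{eq: sum}
\rho(\pi n,\gamma)+\rho(-\pi n,\gamma)\le-2\lambda\pi^2 .
\end{equation}
Wherever the field leads out of $\D$, it thus leads back in on the other side. Changing representative near the angle $\pi$ is a familiar idea in quaternion feedback \cite{mayhew}. Here it requires no modification of the field on $\D$.

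\begin{prop}[Complete trajectories]\label{prop: existence}
Let Assumption~\ref{assump: data} hold, let $K\succ0$, and suppose that $|\nu|\le c(1+|\gamma|)$ on $\D$ for some constant $c$. Then a complete trajectory starts at every $\xi_0\in\D$, and every trajectory extends to a complete one. It is classical if $2V(\xi_0)<\lambda\pi^2$, which holds on all of $\D$ when $K=\lambda I$.
\end{prop}
\begin{proof}
\emph{Bounds.} Along any trajectory, $\dot\gamma-\nu$ is an entry of $-\nabla V$, and \eqref{eq: decay} gives $\int_0^t\|\nabla V\|^2\le V(\xi_0)$. Hence
\[
|\gamma(t)|\le|\gamma(0)|+\sqrt{tV(\xi_0)}+c\int_0^t(1+|\gamma|).
\]
Fix $T<\infty$. By Gr\"onwall's inequality, all trajectories from $\xi_0$ satisfy $|\gamma|\le\Gamma$ up to time $T$, for some constant $\Gamma$. On the compact set $Q:=\{\|\phi\|\le\pi,\ |\gamma|\le\Gamma+1\}$, the right-hand side of \eqref{eq: loop} is bounded by some $L>0$ wherever it is defined.

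Consequently, a maximal arc in $\D$ that ends at a time $t_1\le T$ has a limit. By maximality, the limit is a boundary point $(\pi n,\gamma_1)$. There $\rho\ge0$, since otherwise $\|\phi\|$ would be decreasing just before $t_1$.

\emph{Crossing.} By \eqref{eq: sum}, the point $p:=(-\pi n,\gamma_1)$ has $\rho(p)\le-2\lambda\pi^2$. Uniform continuity of $\rho$ on $Q$ gives $r\in(0,1)$, independent of $p$, such that $\rho\le-\lambda\pi^2$ at all points of $Q$ within distance $r$ of $p$. Put $\delta:=r/(2L)$.

A solution starting in $\D$ within $r/2$ of $p$ cannot leave this neighborhood in less than time $\delta$, and meanwhile $\|\phi\|$ decreases. So it exists on $[0,\delta]$ and satisfies
\[
\|\phi(s)\|^2\le\pi^2(1-2\lambda s),\qquad 0\le s\le\delta .
\]
Let the starting points tend to $p$. These solutions are $L$-Lipschitz, so by the Arzel\`a--Ascoli theorem a subsequence converges uniformly. The limit starts at $p$ and obeys the same bound, so it lies in $\D$ for $s>0$. Passing to the limit in the integral form of \eqref{eq: loop} on each interval $[\varepsilon,\delta]$ shows that it is a solution there. Since $p$ and $(\pi n,\gamma_1)$ are the same state, this prolongs the trajectory to time $t_1+\delta$.

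\emph{Conclusion.} Each crossing gains time at least $\delta$, so finitely many crossings carry the trajectory beyond $T$. Choose $T$ so that the right-hand side of \eqref{eq: rate} is less than $\pi$ at $t=T$. The last arc then stays away from the boundary. By the first step, applied with any larger horizon, it never ends. If $2V(\xi_0)<\lambda\pi^2$, then \eqref{eq: rate} excludes crossings from the start.
\end{proof}

\begin{remark}
The growth condition holds for both progression behaviors simulated in \cite{source}, namely a constant $\nu$ and $\nu=-k_\nu(\gamma-\gamma^*)$. The gains used there are scalar, so those trajectories are complete and classical.
\end{remark}

\begin{remark}[Optimality of the rate]
Let $\wref$ be constant, and take $\phi(0)\neq0$ orthogonal to it with $K\phi(0)=\lambda\phi(0)$. On the ray through $\phi(0)$ we have $g=\lambda\phi$ and $a^\top g=0$, so \eqref{eq: loop} gives $\dot\phi=-\lambda\phi$. The estimate \eqref{eq: rate} is then an equality.
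\end{remark}


\section{Conclusion}
\label{sec: conclusion}

Convergence, path invariance, and non-degeneracy of the SF-GVF on $\SO$ follow from the single inequality \eqref{eq: decay}. That inequality uses only that $V$ is constant along the reference motion and quadratic along the error axis. It holds for every admissible path, progression, and gain, and controls each trajectory throughout its lifetime. The lifetime is infinite when the progression grows at most linearly in the path parameter, provided that finitely many crossings of the angle $\pi$ are admitted for non-scalar gains.


\end{document}
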